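\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\weak}{\stackrel{\mathrm{W}}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{An exact condition for consistency of the jackknife covariance matrix estimator for observations from a mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The jackknife estimator of the covariance matrix of a moment estimator $H(\bar\xi)$ is studied for samples from a mixture with varying concentrations. Only second moments are assumed. For Lipschitz $H$ and nondegenerate components, a necessary and sufficient condition for consistency is found. For regular concentrations it involves only $H$ and the true mean: at distance $r$ from the mean, increments of $H$ over steps of length $r^2$ must be nearly linear on average. For any Borel $H$, the jackknife is shown to be consistent at almost every point where $H$ is differentiable. For nonlattice components the criterion is extended to degenerating concentrations, which demand more smoothness. Examples and an application to regression with errors in variables are given.
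\end{abstract}

\section{Introduction}

In a mixture with varying concentrations (MVC), each observation comes from one of several unknown distributions, with known probabilities that differ between observations \cite{MS12}. The mean $\mu$ of a component is estimated by a weighted average $\bar\xi$, and a parameter $H(\mu)$ by $H(\bar\xi)$. Maiboroda and Sugakova \cite{MS19} proposed a jackknife estimator for the asymptotic covariance matrix (ACM) of $H(\bar\xi)$. Their Theorem~3 gives its consistency under four assumptions: $H$ is of class $C^2$ near $\mu$, the components have moments of some order above four, the normalized Gram matrix of the concentrations has a nonsingular limit, and certain averages of the weights converge. An extension to smooth estimating equations is given in \cite{MMS}.

Weaker sufficient conditions are known in related settings. For i.i.d.\ data it is enough to have second moments and a derivative $H'$ that is continuous at $\mu$; see Miller \cite{Miller} and Chapter~2 of \cite{ShaoTu}. Parr \cite{Parr} and Shao \cite{Shao93} treat strongly and continuously differentiable functionals. The MVC model is a heteroscedastic linear model, and for such models Shao and Wu \cite{SW87} and Shao \cite{Shao88} study smooth functions of least squares estimators under balance conditions on the design. So the passage to second moments for smooth $H$ is a matter of classical technique. Closest to the present work is the theory of Shao and Wu \cite{SW89}, extended to two samples in \cite{SC}. It controls the jackknife by mean square increments of the nonlinear part of the statistic, which is a joint condition on the statistic and the unknown distribution.

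Here we determine exactly which Lipschitz functions $H$ make the jackknife consistent. For regular concentrations the answer is the same for all nondegenerate components with the given mean $\mu$, whether discrete or continuous. We also show that, for any Borel $H$, differentiability at $\mu$ is enough unless $\mu$ lies in a null set determined by $H$. To our knowledge, both statements are new even for i.i.d.\ samples. The proofs use the variance decomposition of Efron and Stein \cite{ES}, and smoothing by a kernel with compactly supported Fourier transform, as in Stone's local limit theorem \cite{Stone}.

Section~\ref{SecModel} describes the model. The main results are stated in Section~\ref{SecMain}, and are extended to degenerating concentrations in Section~\ref{SecDeg}. Section~\ref{SecEx} contains examples, and Section~\ref{SecErV} treats regression with errors in variables. The proofs are collected in Section~\ref{SecProof}, and Section~\ref{SecConcl} concludes.

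\section{Mixtures with varying concentrations}\label{SecModel}

For each $n$ we observe independent vectors $\xi_1,\dots,\xi_n\in\R^d$ with
\[
\Prob\{\xi_j\in B\}=\sum_{m=1}^M p_j^{(m)}F^{(m)}(B).
\]
The probability vectors $\mathbf p_j=(p_j^{(1)},\dots,p_j^{(M)})^T$ are known and may depend on $n$. We call their array the \emph{design}. The components $F^{(m)}$ do not depend on $n$ and are \emph{always assumed to have finite second moments}. They are \emph{nondegenerate} if all their covariance matrices are nonsingular. They are \emph{nonlattice} if their characteristic functions satisfy $|\varphi_m(u)|<1$ for all $u\ne0$ and all $m$. Nonlattice components are nondegenerate.

Put $\Gamma=\sum_j\mathbf p_j\mathbf p_j^T$ and $\Gamma_{i-}=\Gamma-\mathbf p_i\mathbf p_i^T$. For the jackknife to be defined, we assume that all $\Gamma_{i-}$ are invertible for large $n$. Fix a component $k$, and let $\mu$ be its mean. The estimators of $\mu$ with the minimax weights \cite{MS12,MS19}, from the full sample and from the sample without $\xi_i$, are
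\[
\bar\xi=\sum_{j=1}^n a_j\xi_j,\quad a_j=(\Gamma^{-1}\mathbf p_j)_k,
\qquad
\bar\xi_{i-}=\sum_{j\ne i}a_{ji-}\xi_j,\quad a_{ji-}=(\Gamma_{i-}^{-1}\mathbf p_j)_k .
\]
Both are unbiased. Omitting the index $n$ where convenient, we write
\[
s^2=\sum_j a_j^2=(\Gamma^{-1})_{kk},\qquad w_j=a_j^2/s^2,\qquad
h_j=\mathbf p_j^T\Gamma^{-1}\mathbf p_j,\qquad \Sigma_n=s^{-2}\Cov\bar\xi .
\]

The design is \emph{regular} if the least eigenvalue of $\Gamma/n$ is bounded away from zero for large $n$. No convergence is required. Since $\tr\Gamma\le n$, for a regular design there is a constant $K$ such that, for large $n$,
\begin{equation}\label{EqReg}
1/n\le s^2\le K/n,\qquad \max_j|a_j|\le K/n,\qquad \max_jh_j\le K/n .
\end{equation}
The designs in Theorem~3 of \cite{MS19} are regular. So is the i.i.d.\ case $M=1$.

\section{Jackknife estimation of ACM: the exact condition}\label{SecMain}

For a Borel function $H:\R^d\to\R^q$ let $\vartheta=H(\mu)$, $\hat\vartheta=H(\bar\xi)$ and $\hat\vartheta_{i-}=H(\bar\xi_{i-})$. The jackknife estimator of \cite{MS19} is
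\[
\hat V_n=n\sum_{i=1}^n(\hat\vartheta_{i-}-\hat\vartheta)(\hat\vartheta_{i-}-\hat\vartheta)^T .
\]
For Lipschitz $H$ we compare it with $V_n=n\Cov\hat\vartheta$.

Let $Z,Z'$ be independent standard normal vectors in $\R^d$. For a $q\times d$ matrix $A$ and $r,t>0$ define
\[
\Omega_A(r,t)=\frac1t\,\E\bigl|H(\mu+rZ+tZ')-H(\mu+rZ)-tAZ'\bigr| .
\]
This number measures the nonlinearity of increments of length about $t$, taken at distance about $r$ from $\mu$.

\begin{thm}\label{Th1}
Assume that:
\begin{enumerate}
\item The design is regular.
\item The components are nondegenerate.
\item $H$ is Lipschitz.
\end{enumerate}
Then the following statements are equivalent:
\begin{enumerate}
\item[(a)] $\hat V_n-V_n\to0$ in probability;
\item[(b)] $\E\|\hat V_n-V_n\|\to0$;
\item[(c)] $\E\hat V_n-V_n\to0$;
\item[(d)] $\inf_A\Omega_A(r,r^2)\to0$ as $r\to0$.
\end{enumerate}
If $H$ is differentiable at $\mu$, then (d) is equivalent to $\Omega_{H'(\mu)}(r,r^2)\to0$. If (d) holds and the least eigenvalue of $V_n$ is bounded away from zero, then
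\begin{equation}\label{EqStud}
\sqrt n\,\hat V_n^{-1/2}(\hat\vartheta-\vartheta)\weak N(0,\mathbb I_q).
\end{equation}
\end{thm}

Condition (d) involves only $H$ and $\mu$. Hence consistency in one model that satisfies Assumptions~1 and~2 implies consistency in all such models with the same $\mu$.

The theorem is local. If $H$ is Lipschitz only on a closed ball centered at $\mu$, apply it to the composition of $H$ with the projection onto that ball. By Lemma~\ref{Lem2} below, this changes $\hat\vartheta$ and $\hat V_n$ with probability tending to zero. The same lemma shows that $n|\hat\vartheta-\vartheta|^2$ is then uniformly integrable. So, whenever $\sqrt n(\hat\vartheta-\vartheta)\weak N(0,V_\infty)$, we have $V_n\to V_\infty$, and (d) is necessary and sufficient for $\hat V_n\to V_\infty$ in probability.

The next theorem needs no Lipschitz condition.

\begin{thm}\label{Th2}
For every Borel function $H$ there is a set $\mathcal N_H\subset\R^d$, of Lebesgue measure zero and of the first Baire category, with the following property. Let the design be regular, let $H$ be differentiable at $\mu$, and let one of these conditions hold:
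\begin{enumerate}
\item The components are nondegenerate and $\mu\notin\mathcal N_H$.
\item $|H(\mu+x+y)-H(\mu+x)-H'(\mu)y|=o(|y|+|x|^2)$ as $(x,y)\to0$.
\end{enumerate}
Then $\hat V_n-H'(\mu)\,(n\Cov\bar\xi)\,H'(\mu)^T\to0$ in probability.
\end{thm}

Thus, for nondegenerate components and outside a null set of means, the jackknife needs no more smoothness than the delta method. Condition~2 allows degenerate components, and it holds whenever $H'$ exists near $\mu$ and is continuous at $\mu$. The assumptions of \cite{MS19} make $n\Cov\bar\xi$ converge, so Theorem~3 of \cite{MS19} is a special case. Both theorems are proved in Section~\ref{SecProof}.

\section{Degenerating concentrations}\label{SecDeg}

If a component is rare, or the concentrations are nearly constant, then $\Gamma/n$ can approach a singular matrix. For an arbitrary design and Lipschitz $H$ we call the jackknife \emph{consistent} if
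\[
D_n:=\frac{\hat V_n-V_n}{ns^2}\to0\quad\text{in probability}.
\]
For regular designs this is statement (a). We call the design \emph{stable} if
\[
\delta_n:=\max_i\frac{(\Gamma_{i-}^{-1})_{kk}}{(\Gamma^{-1})_{kk}}-1\to0 .
\]
By Lemma~\ref{Lem1} below, the usual balance condition $\max_ih_i\to0$ implies stability. In particular, regular designs are stable.

\begin{thm}\label{Th3}
Let the components be nondegenerate.
\begin{enumerate}
\item If $H$ is affine and nonconstant, the jackknife is consistent if and only if the design is stable.
\item Let the design be stable and let $H$ be Lipschitz. Then the condition
\begin{equation}\label{EqCrit}
\inf_A\sum_{i:\,a_i\ne0}w_i\,\Omega_A(s,|a_i|)\to0\quad\text{as }n\to\infty
\end{equation}
is sufficient for consistency. For nonlattice components it is also necessary. If $s\to0$ and $H$ is differentiable at $\mu$, the same is true with $A=H'(\mu)$ in place of the infimum.
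\end{enumerate}
\end{thm}

Part~1 is a one-coefficient relative of the balance criteria in \cite{SW87}. It is included to show that stability cannot be weakened. Part~2 identifies the functions that work for all designs at once. Recall that a Lipschitz function is differentiable almost everywhere.

\begin{cor}\label{Cor1}
Let $H$ be Lipschitz and $\mu\in\R^d$. The jackknife is consistent for all $M$, all stable designs with $s\to0$, and all nondegenerate components such that $F^{(k)}$ has mean $\mu$, if and only if
\begin{equation}\label{EqVMO}
\inf_A\E\|H'(\mu+rZ)-A\|\to0\quad\text{as }r\to0 .
\end{equation}
This holds for almost every $\mu$.
\end{cor}

The following designs will serve as test cases. Let $M=2$, $k=1$ and
\begin{equation}\label{EqRamp}
p_j^{(1)}=\frac12+\gamma_nu_j,\qquad u_j=\frac j{n+1}-\frac12,\qquad 0<\gamma_n\le1 .
\end{equation}
Here $\sum u_j=0$ and $\sum u_j^2\sim n/12$, and
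\[
a_j=\frac1n+\frac{u_j}{2\gamma_n\sum u_l^2},\qquad
s^2=\frac1n+\frac1{4\gamma_n^2\sum u_l^2},\qquad
h_j=\frac1n+\frac{u_j^2}{\sum u_l^2}.
\]
By Lemma~\ref{Lem1}, for every choice of $\gamma_n$ the design is stable and $\max_j|a_j|\le Cs/\sqrt n$, with an absolute constant $C$.

\section{Examples}\label{SecEx}

In this section $d=q=1$.

\begin{example}[a sharp threshold]
Let $\mu=0$, $\beta>0$ and
\[
H(x)=x+R(x),\qquad R(x)=|x|^{1+\beta}\sin(|x|^{-\beta}),\qquad R(0)=0 .
\]
This function is Lipschitz and differentiable, with $H'(0)=1$, but $H'$ is discontinuous at $0$. For $t\le r$, the bound $|R(x)|\le|x|^{1+\beta}$ gives $\Omega_1(r,t)\le Cr^{1+\beta}/t$.

Now let $t\le K_0r^{1+\beta}$ with $K_0$ fixed, and consider the event
\[
1\le Z\le2,\qquad \cos((rZ)^{-\beta})\ge\tfrac12,\qquad \tfrac18\le K_0\beta Z'\le\tfrac14 .
\]
Its probability has a positive limit as $r\to0$. On this event $x^{-\beta}$ varies by at most $1/4$ over $[rZ,rZ+tZ']$. On that interval $R'(x)=-\beta\cos(x^{-\beta})+O(r^\beta)\le-\beta/5$ for small $r$. Hence $\Omega_1(r,t)\ge c>0$ for small $r$, uniformly in such $t$.

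By Theorem~\ref{Th1}, for regular designs and nondegenerate components \emph{the jackknife is consistent if and only if $\beta>1$}. In particular, the exceptional set in Theorem~\ref{Th2} cannot be omitted.

Next take nonlattice components and the design \eqref{EqRamp} with $\gamma_n=n^{-\kappa}$, $0\le\kappa<1/2$. Then $s\asymp n^{\kappa-1/2}$. All $|a_j|$ are at most $Cs/\sqrt n$, and the $w_j$ with $|a_j|<\epsilon s/\sqrt n$ sum to at most $\epsilon^2$. By Theorem~\ref{Th3}, consistency is equivalent to $s^\beta\sqrt n\to0$, that is, to $\beta>1/(1-2\kappa)$.
\end{example}

\begin{example}[no continuous derivative, or no derivative]
Let the Borel set $B$ and its complement have positive measure in every interval. For $H(x)=x+\int_0^x\mathbf 1_B(y)\,dy$ the derivative takes both values $1$ and $2$ in every interval. So theorems that require continuous or strong differentiability apply at no point, while Corollary~\ref{Cor1} applies almost everywhere.

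The Lipschitz function $H(x)=x(2+\sin\log\log(e+1/|x|))$ is not differentiable at $\mu=0$. Still $H'(rZ)-H'(r)\to0$ almost surely, so \eqref{EqVMO} holds there.
\end{example}

\begin{example}[the role of the Lipschitz condition]
Let $M=1$ and $\mu=0$. Put $H(x)=x+|x|^{3/2}$ at dyadic rationals and $H(x)=x$ elsewhere, so that $H'(0)=1$. For standard normal data $H$ acts almost surely as the identity, and $\hat V_n\to1$ in probability. For symmetric $\pm1$ data and $n=2^l$, the mean $\bar\xi$ is dyadic, and with probability tending to one no $\bar\xi_{i-}$ is. Then $\hat V_n\ge n^2|\bar\xi|^3/2-O_P(1)\to\infty$ in probability. So no criterion in terms of $H$ and $\mu$ alone can cover all Borel functions.
\end{example}

\section{Regression with errors in variables}\label{SecErV}

Suppose that in the $m$-th component one observes $X=x+\varepsilon_X$ and $Y=b_0^{(m)}+b_1^{(m)}x+\varepsilon_Y$. Within each component, $x,\varepsilon_X,\varepsilon_Y$ are independent, and the two errors are centered and have equal variances. If $b_1^{(k)}\ne0$ and $x$ is nonconstant in the $k$-th component, then
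\[
b_1^{(k)}=\frac{S_{YY}-S_{XX}+\sqrt{(S_{YY}-S_{XX})^2+4S_{XY}^2}}{2S_{XY}},\qquad
b_0^{(k)}=\mu_Y-b_1^{(k)}\mu_X .
\]
Here $\mu_X,\mu_Y$ and $S_{XX},S_{YY},S_{XY}$ are the means and central second moments in that component, and $S_{XY}\ne0$. These formulas express $\vartheta=(b_0^{(k)},b_1^{(k)})^T$ as a locally smooth function $H$ of the mean of $\xi=(X,Y,X^2,Y^2,XY)^T$. Then $H(\bar\xi)$ is the weighted orthogonal regression estimator. Theorem~\ref{Th2} with Condition~2 gives the following result.

\begin{cor}
In this model let the design be regular, and let $x,\varepsilon_X,\varepsilon_Y$ have finite fourth moments in every component. Then $\hat V_n-H'(\mu)(n\Cov\bar\xi)H'(\mu)^T\to0$ in probability.
\end{cor}

Theorem~4 of \cite{MS19} assumes moments of order twelve.

\section{Proofs}\label{SecProof}

Five lemmas precede the proofs of the theorems. The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the operator norm. For a random vector $f$ we write $\Var f=\E|f-\E f|^2$. The \emph{weight} of a set of indices is the sum of its $w_j$. Put
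\[
\zeta_j=\xi_j-\E\xi_j,\qquad T=\bar\xi-\mu=\sum_ja_j\zeta_j,\qquad
T_I=\sum_{j\notin I}a_j\zeta_j,\qquad T_i=T_{\{i\}},\qquad U_i=\bar\xi-\bar\xi_{i-} .
\]
Each $\zeta_j$ is a centered mixture of finitely many fixed laws. So the variables $|\zeta_j|^2$ are uniformly integrable over all choices of concentrations. For nondegenerate components, $c\mathbb I_d\le\Cov\zeta_j\le C\mathbb I_d$, and the same bounds hold for $\Sigma_n$.

\begin{lem}\label{Lem1}
Let $\nu_n=\sum_iw_ih_i/(1-h_i)$. Then:
\begin{enumerate}
\item $\bar\xi_{i-}=\mu+T_i+\rho_i$, where $\rho_i$ is a linear combination of $\zeta_j$, $j\ne i$, whose squared coefficients sum to $a_i^2h_i/(1-h_i)$. In particular, $\sum_i\E|\rho_i|^2\le Cs^2\nu_n$.
\item $w_i\le h_i$ and $\delta_n=\max_iw_i/(1-h_i)$.
\item $\nu_n\le M\delta_n$ and $\delta_n\le\sqrt{\nu_n}+\nu_n$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $h_i<1$, because $\det\Gamma_{i-}=(1-h_i)\det\Gamma$. As in \cite{MS19}, we use the Sherman--Morrison formula
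\[
\Gamma_{i-}^{-1}=\Gamma^{-1}+\frac{\Gamma^{-1}\mathbf p_i\mathbf p_i^T\Gamma^{-1}}{1-h_i}.
\]
Its $(k,k)$ entry gives the expression for $\delta_n$. With $h_{ij}=\mathbf p_i^T\Gamma^{-1}\mathbf p_j$, it also gives $a_{ji-}=a_j+a_ih_{ij}/(1-h_i)$. Statement~1 follows, since $\bar\xi_{i-}$ is unbiased and $\sum_{j\ne i}h_{ij}^2=h_i-h_i^2$.

The Cauchy--Schwarz inequality yields $a_i^2\le s^2h_i$. From $\sum h_i=M$ we get $\nu_n\le M\delta_n$. Finally, $w_i^2\le w_ih_i\le\nu_n$ and $w_i/(1-h_i)=w_i+w_ih_i/(1-h_i)$.
\end{proof}

\begin{lem}\label{Lem2}
For arbitrary concentrations and nonrandom numbers $c_j=c_{j;n}$:
\begin{enumerate}
\item The family of all $|\sum c_j\zeta_j|^2$ with $\sum c_j^2\le1$ is uniformly integrable. So is the sequence $\sum_i|U_i|^2/(s^2(1+\nu_n))$.
\item If $\sum c_j^2\le C$, $\max|c_j|\to0$ and $\Cov\sum c_j\zeta_j\to\Sigma$, then $\sum c_j\zeta_j\weak N(0,\Sigma)$.
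\item If $\max w_j\to0$, then $\E\|\sum w_j\zeta_j\zeta_j^T-\Sigma_n\|\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $\epsilon\in(0,1)$, truncate and center to write $\zeta_j=\zeta_j'+\zeta_j''$, where both terms are centered functions of $\xi_j$, $|\zeta_j'|\le C_\epsilon$ and $\E|\zeta_j''|^2\le\epsilon$. If $\sum c_j^2\le1$, the sums $\sum c_j\zeta_j'$ have uniformly bounded fourth moments, and $\E|\sum c_j\zeta_j''|^2\le\epsilon$. This proves the first claim of statement~1.

The squared coefficients of $U_i=a_i\zeta_i-\rho_i$ sum to $a_i^2/(1-h_i)$, and these numbers sum to $s^2(1+\nu_n)$. So the variables in the second claim are convex combinations of those in the first.

Statement~2 is Lindeberg's theorem. In statement~3, replacing $\zeta_j$ by $\zeta_j'$ changes the sum and its mean by $O(\sqrt\epsilon)$ in $L^1$. After this replacement each entry has variance at most $C_\epsilon^4\max w_j$.
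\end{proof}

We recall the decomposition used by Efron and Stein \cite{ES}. A square integrable function $f$ of independent $\xi_1,\dots,\xi_n$ is an orthogonal sum $\sum_Jf_J$ over $J\subset\{1,\dots,n\}$. Here $f_J$ depends only on $(\xi_j)_{j\in J}$, $f_\emptyset=\E f$, and $f-\E_if=\sum_{J\ni i}f_J$, where $\E_i$ integrates out $\xi_i$. Hence, if the square integrable function $f^i$ does not involve $\xi_i$,
\begin{equation}\label{EqES}
\sum_i\E|f-f^i|^2-\Var f=\sum_{|J|\ge2}(|J|-1)\E|f_J|^2+\sum_i\E|\E_if-f^i|^2\ge0 .
\end{equation}

Put $R_A(x)=H(\mu+x)-H(\mu)-Ax$ and
\[
e_i(A)=a_i^{-2}\,\E|R_A(T)-R_A(T_i)|^2,\qquad \mathcal E_n(A)=\sum_iw_ie_i(A).
\]
Indices with $a_i=0$ are omitted from such sums. In the next lemma, the sufficiency of $\mathcal E_n(A_n)\to0$ follows the idea of Shao and Wu \cite{SW89}.

\begin{lem}\label{Lem3}
Let the design be stable, the components nondegenerate, and $H$ Lipschitz with constant $L$. The following are equivalent:
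\begin{enumerate}
\item[(i)] $D_n\to0$ in probability;
\item[(ii)] $\E\|D_n\|\to0$;
\item[(iii)] $\E D_n\to0$;
\item[(iv)] $\mathcal E_n(A_n)\to0$ for some bounded sequence $A_n$.
\end{enumerate}
If they hold, the sequence in (iv) can be chosen so that also
\begin{equation}\label{EqLin}
\E|R_{A_n}(T)|^2=o(s^2).
\end{equation}
If, moreover, $s\to0$ and $H$ is differentiable at $\mu$, then $A_n=H'(\mu)$ is such a choice.
\end{lem}

\begin{proof}
By Lemma~\ref{Lem1}, $\nu_n\to0$ and $\max w_j\to0$. Since $\|D_n\|\le L^2s^{-2}\sum|U_i|^2+C$, the sequence $\|D_n\|$ is uniformly integrable. Thus (i) and (ii) are equivalent, and they imply (iii).

Let $\Delta_n\ge0$ be the value of \eqref{EqES} for $f=H(\mu+T)$ and $f^i=H(\mu+T_i)$. The middle expression in \eqref{EqES} does not change when an affine function is subtracted from $H$. Therefore
\begin{equation}\label{EqId}
s^2\mathcal E_n(A)=\Var R_A(T)+\Delta_n\quad\text{for every }A .
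\end{equation}

Assume (iv). By Lemma~\ref{Lem1},
\[
s^{-2}\sum_i\E|\hat\vartheta-\hat\vartheta_{i-}-a_iA_n\zeta_i|^2\le2\mathcal E_n(A_n)+C\nu_n\to0 .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{Lem2} give $\hat V_n/(ns^2)-A_n\Sigma_nA_n^T\to0$ in $L^1$. By \eqref{EqId}, $\Var R_{A_n}(T)=o(s^2)$, so also $V_n/(ns^2)-A_n\Sigma_nA_n^T\to0$. This proves (ii).

Assume (iii). We have $\sum\E|f-f^i|^2=O(s^2)$ and $\sum\E|f^i-\hat\vartheta_{i-}|^2=o(s^2)$. Hence $\Delta_n/s^2=\tr\E D_n+o(1)\to0$. By \eqref{EqId}, any bounded sequence that satisfies \eqref{EqLin} now satisfies (iv). For $\|A\|\le L$ we have $|R_A(T)|\le2L|T|$, so by Lemma~\ref{Lem2} convergence of $R_A(T)/s$ to zero in probability implies convergence in $L^2$. This settles the differentiable case.

In general, let $A_n$ minimize $\E|R_A(T)|^2$ over $\|A\|\le L$. It suffices to prove \eqref{EqLin} along a subsequence of any given subsequence. By the Arzel\`a--Ascoli theorem we may assume that
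\[
g_n(z)=s^{-1}(H(\mu+sz)-H(\mu))\to g(z)\quad\text{locally uniformly}.
\]
Split the indices into two groups whose weights tend to $1/2$, and write $T/s=S_1+S_2$ accordingly. Along a further subsequence, $S_1$ and $S_2$ have nondegenerate normal limits. Let $S_1',S_2'$ be the same sums for an independent copy of the sample. The terms $f_J$ with $|J|\le1$ cancel in
\[
g_n(S_1+S_2)-g_n(S_1'+S_2)-g_n(S_1+S_2')+g_n(S_1'+S_2'),
\]
so the $L^2$ norm of this expression is at most $4\sqrt{\Delta_n}/s\to0$. The limit law of $(S_1,S_2,S_1',S_2')$ has full support, and $g$ is continuous. Hence
\[
g(x+y)-g(x'+y)-g(x+y')+g(x'+y')=0\quad\text{for all }x,y,x',y' .
\]
Taking $x'=y'=0$ shows that $g$ is additive. So $g(z)=Az$ with $\|A\|\le L$. Then $R_A(T)/s=(g_n-g)(T/s)\to0$ in probability, hence in $L^2$, and \eqref{EqLin} follows.
\end{proof}

Fix a random vector $W$, independent of everything else, with $\E|W|<\infty$ and with characteristic function vanishing outside the unit ball. For example, take independent coordinates with density proportional to $x^{-4}\sin^4(x/(4\sqrt d))$. Call $\lambda>0$ \emph{admissible} if, for some $c>0$,
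\[
|\varphi_m(u)|\le e^{-c|u|^2}\quad\text{for all }m\text{ and all }|u|\le1/\lambda .
\]
For nondegenerate components all large $\lambda$ are admissible, by Taylor's formula. For nonlattice components every $\lambda>0$ is admissible, since $|\varphi_m|$ stays away from $1$ on compact sets not containing zero.

\begin{lem}\label{Lem4}
Let the design be stable, the components nondegenerate, and $\lambda$ admissible. Let $I=I_n$ be sets of bounded size and $t=t_n>0$. Assume that, along a sequence of values of $n$,
\[
\Sigma_n\to\Sigma,\qquad t/s\to0,\qquad \sum_{j:\,|a_j|\le t}w_j\ge\eta>0 .
\]
Then $X_n=(T_I+\lambda tW)/s$ converges in total variation to $G\sim N(0,\Sigma)$. In particular, for uniformly bounded Borel functions $\Phi_n\ge0$, if one of $\E\Phi_n(X_n)$, $\E\Phi_n(G)$, $\E\Phi_n(Z)$ tends to zero, then all three do.
\end{lem}

\begin{proof}
By Lemma~\ref{Lem2}, the characteristic function of $X_n$ converges pointwise to that of $G$. It vanishes at $u$ unless $t|u|/s\le1/\lambda$. For such $u$ and for $|a_j|\le t$,
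\[
|\E\exp(\mathrm i\,a_ju^T\zeta_j/s)|\le\sum_mp_j^{(m)}|\varphi_m(a_ju/s)|\le e^{-cw_j|u|^2}.
\]
The weight of $I$ tends to zero. So for large $n$ the characteristic function of $X_n$ is bounded everywhere by $e^{-c\eta|u|^2/2}$. By Fourier inversion the densities converge pointwise, and by Scheff\'e's theorem they converge in $L^1$. The last claim holds because the laws of $G$ and $Z$ are mutually absolutely continuous.
\end{proof}

When $H$ is Lipschitz and a bounded sequence $A_n$ is given, we write $R=R_{A_n}$ and
\[
R^{x,t}(y)=\frac{R(x+ty)-R(x)}t .
\]
All these functions belong to the set $\mathcal L$ of maps $g:\R^d\to\R^q$ with $g(0)=0$ and Lipschitz constant at most $L_1=L+\sup\|A_n\|$. This set is compact for locally uniform convergence. The functional $\|g\|_*=\E|g(Z')|$ is continuous on $\mathcal L$ and vanishes only at $g=0$. So $\|g_n\|_*\to0$ if and only if $g_n\to0$ locally uniformly. Note that
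\begin{equation}\label{EqShift}
\Omega_{A_n}(r,t)=\E\|R^{rZ,t}\|_*,\qquad |R^{x+v,t}(y)-R^{x,t}(y)|\le2L_1|v|/t .
\end{equation}

\begin{lem}\label{Lem5}
Let the design be stable, the components nondegenerate, $H$ Lipschitz and $A_n$ bounded. Put $\omega_i=\Omega_{A_n}(s,|a_i|)$ and $e_i=e_i(A_n)$. If $\sum w_i\omega_i\to0$, then $\sum w_ie_i\to0$. For nonlattice components the converse also holds.
\end{lem}

\begin{proof}
The numbers $\omega_i$ and $e_i$ are uniformly bounded. Let $(x_i,y_i)$ denote either $(\omega_i,e_i)$ or $(e_i,\omega_i)$. Suppose that $\sum w_ix_i\to0$, while $\sum w_iy_i\ge2c$ along a subsequence. Then $\{i:y_i\ge c\}$ has weight at least $2\eta$ for some fixed $\eta>0$. The indices $i$ that violate
\begin{equation}\label{EqGood}
\sum_{j:\,|a_j|\le|a_i|}w_j\ge\eta
\end{equation}
have total weight less than $\eta$, as one sees from the violating index with the largest $|a_i|$. So we can choose $i=i_n$ satisfying \eqref{EqGood} with $y_i\ge c$ and $x_i\to0$. We show that this is impossible.

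Pass to a subsequence along which $\Sigma_n\to\Sigma$, the vectors $\mathbf p_i$ converge, and the sign $\sigma$ of $a_i$ is constant. Lemma~\ref{Lem4} applies with $t=|a_i|$, $I=\{i\}$ and any admissible $\lambda$. Let $g_n=R^{sX_n,t}$. This random element of $\mathcal L$ is independent of $\zeta_i$.

\emph{Suppose that $\omega_i\to0$.} By \eqref{EqShift} and Lemma~\ref{Lem4}, $\E\|g_n\|_*\to0$. Thus the supremum of $|g_n|$ over any fixed ball tends to zero in probability. Consequently,
\[
t^{-1}(R(T)-R(T_i))=g_n(\sigma\zeta_i-\lambda W)-g_n(-\lambda W)\to0\quad\text{in probability}.
\]
The left side has norm at most $L_1|\zeta_i|$. Uniform integrability gives $e_i\to0$, a contradiction.

\emph{Suppose that $e_i\to0$ and the components are nonlattice.} The functions $\psi_n(y)=\E|R^{sG,t}(y)|$ are $L_1$-Lipschitz and vanish at zero. We may assume that $\psi_n\to\psi$ locally uniformly. For fixed $y'$, the vector $G+ty'/s$ tends to $G$ in total variation. Hence
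\[
\psi_n(y-y')+o(1)=t^{-1}\E|R(sG+ty)-R(sG+ty')|\le\psi_n(y)+\psi_n(y').
\]
Therefore $\Lambda=\{y:\psi(y)=0\}$ is a closed subgroup of $\R^d$.

For every $\lambda>0$, Lemma~\ref{Lem4} and \eqref{EqShift} give
\[
\E\psi_n(\sigma\zeta_i)=\E|g_n(\sigma\zeta_i)|+o(1)\le\sqrt{e_i}+2L_1\lambda\E|W|+o(1).
\]
The left side does not depend on $\lambda$, so it tends to zero. Choose $m$ with $\lim p_i^{(m)}>0$, and let $v=\lim\E\xi_i$. By Fatou's lemma, $\int\psi(\sigma(x-v))F^{(m)}(dx)=0$. So $F^{(m)}$ is concentrated on $v+\Lambda$.

Every proper closed subgroup of $\R^d$ lies in a set $\{y:u^Ty\in2\pi\mathbb Z\}$ with $u\ne0$. If $\Lambda$ were proper, we would get $|\varphi_m(u)|=1$. Thus $\psi\equiv0$, and $\E\|R^{sG,t}\|_*=\E\psi_n(Z')\to0$ by dominated convergence. By Lemma~\ref{Lem4}, $\omega_i\to0$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th3}]
Let $H(x)=Ax+b$ with $A\ne0$. If the design is stable, Lemma~\ref{Lem3} applies with $\mathcal E_n(A)=0$. Conversely, let $D_n\to0$ in probability. By Lemma~\ref{Lem2}, $\tr D_n/(1+\nu_n)$ is uniformly integrable, so its mean tends to zero. Since $\rho_i$ and $\zeta_i$ are independent,
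\[
\E\tr D_n=s^{-2}\sum_i\E|A\rho_i|^2\ge c\nu_n .
\]
Hence $\nu_n\to0$, and $\delta_n\to0$ by Lemma~\ref{Lem1}. This proves part~1.

If \eqref{EqCrit} holds, choose $A_n$ for which the sum tends to zero. This sequence is bounded, because
\begin{equation}\label{EqBound}
\Omega_A(r,t)\ge\E|AZ'|-L\,\E|Z'|\quad\text{and}\quad\E|AZ'|\ge\sqrt{2/\pi}\,\|A\| .
\end{equation}
Lemmas~\ref{Lem5} and~\ref{Lem3} then give consistency. The same lemmas in the reverse order give necessity, with $A_n=H'(\mu)$ in the differentiable case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th1}]
By \eqref{EqReg} and Lemma~\ref{Lem3}, statements (a), (b) and (c) are equivalent. Under them \eqref{EqLin} holds. Along any subsequence with $A_n\to A$ and $n\Cov\bar\xi\to\Sigma$, we then have $\sqrt n(\hat\vartheta-\vartheta)\weak N(0,A\Sigma A^T)$ and $V_n\to A\Sigma A^T$. So (a) and the eigenvalue condition give \eqref{EqStud} by Slutsky's theorem. It remains to compare (a) with (d).

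\emph{(d) implies (a).} Choose $A_n$ with $\Omega_{A_n}(s,s^2)\to0$. This sequence is bounded by \eqref{EqBound}. The random functions $g_n=R^{sZ,s^2}$ tend to zero locally uniformly in probability. For each $\epsilon\in(0,1)$, dominated convergence gives
\[
\sup_{\epsilon\le v\le K}\Omega_{A_n}(s,vs^2)\le\E\sup_{\epsilon\le v\le K}v^{-1}|g_n(vZ')|\to0 .
\]
By \eqref{EqReg}, all $|a_i|$ are at most $Ks^2$, and the indices with $|a_i|<\epsilon s^2$ have weight at most $K\epsilon^2$. So \eqref{EqCrit} holds, and Theorem~\ref{Th3} gives (a).

\emph{(a) implies (d).} For lattice components, only large $\lambda$ may be admissible. We therefore consider a block of $N$ observations, whose joint contribution is much larger than the smoothing term. Take a bounded sequence $A_n$ with $\mathcal E_n(A_n)\to0$ from Lemma~\ref{Lem3}, and fix $\epsilon>0$.

\emph{Step 1.} There are $N_0$ and $v_0>0$ with the following property. Let $N\ge N_0$ and $S=N^{-1/2}\sum_{l=1}^Nc_l\tilde\zeta_l$, where $1/4\le|c_l|\le K$ and the $\tilde\zeta_l$ are independent centered mixtures of the components. Then
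\begin{equation}\label{EqRigid}
g\in\mathcal L,\quad\Var g(S)\le v_0\quad\Longrightarrow\quad\|g\|_*\le\epsilon .
\end{equation}
Otherwise there are such sums $S_N$ with $N\to\infty$, and functions $g_N\in\mathcal L$, with $\Var g_N(S_N)\to0$ and $\|g_N\|_*>\epsilon$. Along a subsequence, $g_N\to g$ in $\mathcal L$, and $S_N$ tends in law to a nondegenerate normal vector by Lemma~\ref{Lem2}. Then $g$ is almost everywhere constant, so $g=0$. This contradicts $\|g\|_*\ge\epsilon$.

\emph{Step 2.} Fix $N\ge N_0$. Let $r\to0$ along any sequence, and put $\tau=r^2$ and $n=\lceil\sqrt N/\tau\rceil$. After passing to a subsequence, we may assume that $n$ increases, $\Sigma_n\to\Sigma$ and $r/s\to\chi\in(0,\infty)$.

By \eqref{EqReg}, at least $3n/(4K^2)$ indices satisfy $|a_j|\ge1/(2n)$, and each of them has $w_j\ge1/(4Kn)$. So the average of $e_j=e_j(A_n)$ over these indices tends to zero. Choose a set $I$ of $N$ of them with $\max_{j\in I}e_j\to0$.

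Since $n-1<\sqrt N/\tau\le n$, the sum $S=\tau^{-1}\sum_{j\in I}a_j\zeta_j$ has the form required in Step~1. It is independent of $g=R^{T_I,\tau}$, and $g(S)=(R(T)-R(T_I))/\tau$. Applying \eqref{EqES} conditionally on the observations outside $I$, we get
\[
\E\Var\bigl(g(S)\mid T_I\bigr)\le\tau^{-2}\sum_{j\in I}a_j^2e_j\le K^2\max_{j\in I}e_j\to0 .
\]
By \eqref{EqRigid} and Markov's inequality,
\begin{equation}\label{EqBlock}
\Prob\{\|R^{T_I,\tau}\|_*>\epsilon\}\to0 .
\end{equation}

\emph{Step 3.} Apply Lemma~\ref{Lem4} with this $I$, with $t=K/n$, and with an admissible $\lambda$ that does not depend on $N$. The functions $\Phi_n(x)=\|R^{sx,\tau}\|_*$ are uniformly bounded. Since $t/\tau\le K/\sqrt N$, relation \eqref{EqShift} gives
\begin{equation}\label{EqMove}
\Phi_n(X_n)\le\|R^{T_I,\tau}\|_*+C_1|W|/\sqrt N,\qquad C_1=2L_1\lambda K .
\end{equation}
Let $\ell$ be the density of the law of $\chi Z$ with respect to the law of $G$. For $b>0$ the function $\ell_b=\min(\ell,b)$ is bounded and continuous. Both $rZ/s\to\chi Z$ and $X_n\to G$ hold in total variation. Hence
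\begin{align*}
\Omega_{A_n}(r,r^2)=\E\Phi_n(rZ/s)&=\E[\ell(G)\Phi_n(G)]+o(1)\\
&\le\E[\ell_b(X_n)\Phi_n(X_n)]+C\,\E[\ell(G)-\ell_b(G)]+o(1).
\end{align*}
By \eqref{EqBlock} and \eqref{EqMove},
\[
\E[\ell_b(X_n)\Phi_n(X_n)]\le\E\bigl[\ell_b(X_n)(\epsilon+C_1|W|/\sqrt N)\bigr]+o(1).
\]
For each fixed value of $W$ we have $X_n\weak G$. So the last expectation tends to $\E\ell_b(G)\cdot(\epsilon+C_1\E|W|/\sqrt N)$, and $\E\ell_b(G)\le1$. Let $b\to\infty$. As the sequence of values of $r$ was arbitrary,
\[
\limsup_{r\to0}\inf_A\Omega_A(r,r^2)\le\epsilon+C_1\E|W|/\sqrt N .
\]
Letting $N\to\infty$ and then $\epsilon\to0$ proves (d). If $H$ is differentiable at $\mu$, the same argument with $A_n=H'(\mu)$ gives $\Omega_{H'(\mu)}(r,r^2)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th2}]
We use a decomposition familiar from the proof of Stepanov's differentiability theorem. For a rational matrix $Q$ and rational $\epsilon,\eta>0$ let
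\[
B(Q,\epsilon,\eta)=\{x:\ |H(x+y)-H(x)-Qy|\le\epsilon|y|\ \text{ for all }|y|<\eta\}.
\]
This set is closed. Indeed, let its points $x_l$ tend to $x$. The inequality at $x_l$ with increment $x-x_l$ shows that $H(x_l)\to H(x)$. The inequality at $x_l$ with increment $x+y-x_l$ then passes to the limit.

From each of these countably many sets take the points that are not its Lebesgue density points, and let $\mathcal N_H$ be their union. It has measure zero by the Lebesgue density theorem. It is of the first category, since it lies in a countable union of boundaries of closed sets.

Put $A=H'(\mu)$. By Lemmas~\ref{Lem1} and~\ref{Lem2},
\[
n\sum_iU_iU_i^T-n\Cov\bar\xi\to0\ \text{ in probability},\qquad
n\sum_i|U_i|^2=O_P(1),\qquad n|T|^2=O_P(1).
\]
By the Cauchy--Schwarz inequality, it is enough to show that
\[
\Xi_n:=n\sum_i|H(\bar\xi)-H(\bar\xi_{i-})-AU_i|^2\to0\quad\text{in probability}.
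\]
Under Condition~2, take $x=T$ and $y=-U_i$. This gives $\Xi_n\le o_P(1)(n\sum|U_i|^2+n^2|T|^4)=o_P(1)$.

Under Condition~1, fix a rational $\epsilon>0$ and a rational $Q$ with $\|Q-A\|<\epsilon$. For a small rational $\eta$, the point $\mu$ lies in $B=B(Q,\epsilon,\eta)$. Since $\mu\notin\mathcal N_H$, it is a density point of $B$, so $\Prob\{\mu+sZ\notin B\}\to0$.

Apply Lemma~\ref{Lem4} with $I=\emptyset$, $t=K/n$ and a fixed admissible $\lambda$, along subsequences on which $\Sigma_n$ converges. It shows that $x^*=\bar\xi+\lambda tW$ lies in $B$ with probability tending to one. Also with probability tending to one, $\bar\xi$ and all $\bar\xi_{i-}$ are at distance less than $\eta$ from $x^*$. On these events we compare both values of $H$ with $H(x^*)$ and obtain
\[
|H(\bar\xi)-H(\bar\xi_{i-})-AU_i|\le2\epsilon(|U_i|+2\lambda t|W|)\quad\text{for all }i .
\]
Then $\Xi_n\le8\epsilon^2(n\sum|U_i|^2+4\lambda^2K^2|W|^2)$. The expression in parentheses is bounded in probability and does not depend on $\epsilon$. So $\Xi_n\to0$ in probability.
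\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor1}]
Write $m_A(r)=\E\|H'(\mu+rZ)-A\|$. By absolute continuity along lines and Fubini's theorem, for $A$ in a bounded set,
\[
\Omega_A(r,t)\le\int_0^1\E\bigl[\|H'(\mu+rZ+vtZ')-A\|\,|Z'|\bigr]dv\le C\bigl(m_A(r)+t/r\bigr).
\]
The second inequality holds because the total variation distance between $Z+z$ and $Z$ is at most $|z|$. For a stable design $\max|a_i|/s\to0$. So, when $s\to0$, condition \eqref{EqVMO} implies \eqref{EqCrit} and hence consistency.

Conversely, let $\inf_Am_A(r_l)\ge c>0$ for a sequence $r_l\to0$. For fixed $r$ and $t\to0$, dominated convergence gives, uniformly in $A$,
\[
\Omega_A(r,t)\to\E|(H'(\mu+rZ)-A)Z'|\ge\sqrt{2/\pi}\,m_A(r).
\]
So there are $t_l>0$ such that $\Omega_A(r_l,t)\ge c/2$ for all $A$ and all $t\le t_l$. In \eqref{EqRamp}, choose rapidly increasing $n_l$ and numbers $\gamma_{n_l}$ so that $s=r_l$ and $\max|a_j|\le t_l$ at $n=n_l$. Put $\gamma_n=1$ for all other $n$. This design is stable, has $s\to0$, and violates \eqref{EqCrit}. By Theorem~\ref{Th3}, the jackknife is inconsistent for nondegenerate normal components.

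Finally, \eqref{EqVMO} holds at every Lebesgue point of the bounded function $H'$.
\end{proof}

\section{Conclusions}\label{SecConcl}

For Lipschitz functions, regular designs and nondegenerate components with second moments, consistency of the jackknife is equivalent to a local property of $H$ at the true mean. For any Borel function, it holds at almost every point of differentiability. For degenerating designs, the scales $r$ and $r^2$ in the criterion are replaced by the scale $s$ of the estimation error and the individual weights $|a_i|$. We have not settled the necessity of \eqref{EqCrit} for lattice components under nonregular designs, nor the exact conditions for degenerate components or for almost sure convergence.

\end{document}
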